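\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,setspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\E}{\mathbf{E}}
\let\P\relax\DeclareMathOperator{\P}{\mathbf{P}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\Cov}{\mathbf{Cov}}
\DeclareMathOperator{\RF}{RF}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Bin}{Bin}
\def\1{\mathbf{1}}
\def\R{\mathbf{R}}
\def\X{\mathcal{X}}
\def\G{\mathbb{G}}
\def\Dto{\Rightarrow}
\def\Pto{\xrightarrow{\;\P\;}}

\title{Non-Gaussian Limits for Weighted Averages of Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The predictions of an honest random forest at finitely many points are known,
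under suitable conditions, to be asymptotically Gaussian and independent. This
suggests that weighted averages of the forest are Gaussian too. We show that a
single irrelevant covariate can make this false. For honest CART forests with
random feature selection, a finite grid of cuts, subsamples proportional to $n$
and at least four monotone relevant covariates, no rescaling of the centered
average satisfies a central limit theorem when the weight is also monotone. For
a CART rule with two candidate cuts per node, we find the exact limit laws, in a
regime where the pointwise estimates are independent Gaussians. In dimension
four and higher there are three cases: a Gaussian law at rate $\sqrt n$, a
Gaussian law at a slower rate, and a weighted chi-square law at a slower rate.
In the last case the jackknife variance estimate has a random limit. In
dimension at most three, the same forest is semiparametrically efficient.
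\end{abstract}
\onehalfspacing

\section{Introduction}
A regression tree cuts the feature space into boxes and predicts by averaging
the responses in each box. A random forest \cite{breiman} averages many such
trees, each grown on part of the data. Wager and Athey \cite{wa} showed that for
honest trees, the forest estimate $\RF(x)$ of $m(x)=\E(Y\mid X=x)$ is
asymptotically normal. Their theorem underlies the use of forests for inference
on heterogeneous treatment effects.

In many applications the quantity of interest involves more than one point. It
may be a contrast between two types of individuals, or the mean outcome in a
target population $\mu$. The latter quantity and its natural estimator are
\begin{equation}
\mu(m)=\int m\,d\mu\qquad\text{and}\qquad \RF(\mu)=\int \RF(x)\,\mu(dx).
\end{equation}
Motivated by these functionals, Li \cite{li} studied the forest at finitely many
test points. He showed that the estimates are jointly normal and independent in
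the limit, provided that one observation has little influence on which split is
chosen. This treats contrasts, but leaves the distribution of $\RF(\mu)$ open.

An average of nearly independent, nearly Gaussian variables might be expected to
be Gaussian. This paper shows that for forests it need not be. When a tree
splits on an irrelevant covariate, the position of the cut is decided by noise,
however large the node is. The cut affects the shapes of all leaves below it,
and therefore their bias. Trees grown on different subsamples see some of the
same noise, so averaging over trees does not remove this effect. At a single
test point it is hidden by the local sampling error. Integration over $x$
reduces the local error to order $n^{-1/2}$, and the common effect then
dominates.

We prove two theorems. Theorem~\ref{thm:standard} concerns honest CART trees
which choose both the coordinate and the cut greedily, among a random subset of
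features and a finite grid, with subsamples proportional to $n$. It shows that
$\RF(\mu)-\E\RF(\mu)$ is not $O_{\P}(n^{-1/2})$, and is not asymptotically
normal under any scaling. The theorem covers examples as simple as
\begin{equation}
X\sim\mathrm{Unif}[0,1]^5,\qquad Y=X_1+\dots+X_4+N(0,1),\qquad
\mu(dx)=\tfrac12(x_1+\dots+x_4)\,dx .
\end{equation}
Theorem~\ref{thm:limit} identifies the limit laws for a tree which cycles
through the coordinates and uses the CART criterion to choose between two cuts,
which may be arbitrarily close to the midpoint. Here the subsample size is
$s\asymp n^\beta$ with $\beta$ near one, as in \cite{wa,li}, and the pointwise
estimates are independent Gaussians in the limit. Nevertheless, for
$Y=e^{X_1}+N(0,1)$ in four dimensions and a generic smooth $\mu$,
\begin{equation}
\frac{\RF(\mu)-\E\RF(\mu)}{a_n}\Dto\frac12\sum_l\lambda_l(G_l^2-1),
\qquad a_n\gg n^{-1/2},
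\end{equation}
where the $G_l$ are independent standard normal and $a_n$ is explicit. Thus the
second Hoeffding projection dominates, and the H\'ajek projection is negligible.

The distribution theory of forests that we know of is Gaussian. Besides
\cite{wa,li}, it includes the $U$-statistic results of \cite{mh,pcm}, the
multivariate approximations of \cite{rs,shi}, and the confidence bands of
\cite{nrt} for forests whose splits ignore the data. The closest work on
averages is by Lin and Han \cite{lh}, who prove efficiency of forest imputation
combined with a separate regression adjustment, for $s=O(\sqrt n)$. Bias is
known to obstruct root-$n$ inference for matching \cite{ai} and for forest
variable importance \cite{ns}; our theorems concern the fluctuation which
remains after the bias has been subtracted exactly. Several ingredients come
from elsewhere. The product form of the bias in Proposition~\ref{prop:decomp}
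is the small bias property of series estimators \cite{newey}. B\"uhlmann and Yu
\cite{by} showed that bagging one unstable decision produces a smoothed function
of a Gaussian variable, and \cite{ckt} studies cuts made on pure noise. The
passage from symmetric statistics to Wiener chaos is classical \cite{dm}, and
our trichotomy resembles the role of the Hermite rank under long range
dependence \cite{taqqu}.

Section 2 sets up the model. Section 3 decomposes the weighted average and gives
Theorem~\ref{thm:standard}. Section 4 derives the limit laws, and Section 5
concludes. The proofs are collected in the appendix.

\section{Model Setup and Assumptions}
\subsection{Trees and Forests}
We observe IID pairs $Z_i=(X_i,Y_i)$, $1\le i\le n$, with $X_i\in\X=[0,1]^p$.
Let $P$ be the law of $X$ and put $\varepsilon=Y-m(X)$. The finite signed
measure $\mu$ is known to the statistician, and has density $w=d\mu/dP$. For a
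box $A$, we write $|A|$ for its volume, $\ell_j(A)$ for its side lengths, and
$m_A$, $w_A$, $\Cov_A$ for means and covariances conditional on $X\in A$.

A tree uses $s=2r\le n$ observations and a randomization device $\xi$. The first
$r$ observations form the splitting sample and determine a partition $\Pi$ of
$\X$ into leaves. The other $r$ form the estimation sample. The prediction
$T(x)$ is the mean response of the estimation sample in the leaf $L(x)$
containing $x$, and is zero if that leaf is empty.

For a function $h$ of at most $n$ observations and $\xi$, let $U[h]$ be the
average of $\E_\xi h$ over all ordered tuples of distinct observations. The
forest is $\RF(x)=U[T(x)]$. The jackknife variance estimate is
\begin{equation}
\hat V=\frac{n-1}{n}\sum_{i=1}^n\bigl(\RF_{-i}(\mu)-\RF(\mu)\bigr)^2,
\end{equation}
where $\RF_{-i}$ omits $Z_i$ and keeps all tuning parameters fixed.

\subsection{Discussion of Assumptions}
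The first three assumptions are in force throughout.

\begin{assumption}[Honesty]
The partition $\Pi$ is a function of the splitting sample and $\xi$.
\end{assumption}
The splits may depend on the responses. An observation used for splitting in one
tree is used for estimation in others, so the forest weights are not independent
of the responses.

\begin{assumption}[Leaf Size]\label{as:leaf}
There is a sequence $k_0$ with $k_0/\log n\to\infty$ such that
$\min_{L\in\Pi}P(L)\ge k_0/r$ with probability $1-o(1/n)$. Moreover,
$\diam L(X)\Pto0$ for an independent $X\sim P$.
\end{assumption}
Here we depart from \cite{wa,li}, where the splits may use the features of the
estimation sample and leaves hold a bounded number of points. Our leaves may be
of polylogarithmic size, so the trees are still nearly fully grown.

\begin{assumption}[Moments]
The functions $m$ and $\Var(Y\mid X=\cdot\,)$ are bounded, and $w\in L^2(P)$.
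\end{assumption}

The two theorems use a more specific distribution. Since it is so regular, the
failure of normality cannot be attributed to the design or to the tails.

\begin{assumption}[Uniform Design]\label{as:unif}
$X$ is uniform on $\X$. The error $\varepsilon$ is independent of $X$,
sub-Gaussian, and has variance $\sigma^2>0$.
\end{assumption}

\section{Non-Gaussianity of Weighted Averages}
\subsection{Separating Noise from Partition Error}
If every leaf mean were known exactly, a tree would estimate $\mu(m)$ with error
\begin{equation}\label{eq:B}
B_\Pi=\sum_{L\in\Pi}\mu(L)m_L-\mu(m)=-\sum_{L\in\Pi}P(L)\Cov_L(m,w).
\end{equation}
Let $B=\E_\xi B_\Pi$, a function of the splitting sample. To first order, the
splitting rule affects $\RF(\mu)$ only through $B$.

\begin{proposition}\label{prop:decomp}
We have
\begin{equation}
\RF(\mu)-\mu(m)=\frac1n\sum_{i=1}^nw(X_i)\varepsilon_i+U[B]+U[R],
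\end{equation}
where $\E R=o(n^{-1/2})$, $\Var R=o(1/r)$, and hence $\E U[R]^2=o(1/n)$. If
$\Var B=o(1/r)$ and $s\le n/2$, then with $\Sigma=\E[w(X)^2\varepsilon^2]$,
\begin{equation}\label{eq:rootn}
\sqrt n\,\bigl(\RF(\mu)-\E\RF(\mu)\bigr)\Dto N(0,\Sigma)
\qquad\text{and}\qquad n\hat V\Pto\Sigma .
\end{equation}
\end{proposition}
The function $w(X)\varepsilon$ is the efficient influence function for $\mu(m)$
\cite{newey}. The forest is therefore efficient exactly when
$\sqrt n\,U[B]\Pto0$. Whether this can happen depends on the dimension.

\begin{proposition}\label{prop:dim}
\emph{(a)} Let $p\le3$, let $P$ have a bounded density, and let $m,w$ be
Lipschitz. Suppose that the coordinates are split in cyclic order, that each cut
is placed, by any rule, in the middle third of its side, and that all leaves
have volume at most $v=o(n^{-9/10})$. Then
$\sqrt n(\RF(\mu)-\mu(m))\Dto N(0,\Sigma)$, and $n\hat V\Pto\Sigma$ if
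$s\le n/2$.

\emph{(b)} Let $p\ge4$, let $P$ be uniform, and take $m=\sum_jx_j$ and $w=2m/p$.
Then $\sqrt n(\RF(\mu)-\mu(m))\Pto-\infty$ for every splitting rule.
\end{proposition}
Part (b) is a statement about bias. It leaves open whether Gaussian inference
works for $\E\RF(\mu)$, which is the kind of target used in \cite{mh}. We now
turn to that question.

\subsection{Standard CART Trees}
Fix a finite grid $\Gamma\subset(0,1)$ containing $1/2$ and at least one other
point. Fix also a distribution on the nonempty subsets of $\{1,\dots,p\}$ which
gives every singleton positive probability, such as the Poisson rule of
\cite{grf}. The \emph{standard tree with node size $k$} is grown as follows. A
node with fewer than $k$ splitting observations is a leaf. At any other node, we
draw a fresh subset $J$. The candidate $(j,u)\in J\times\Gamma$ cuts side $j$ at
relative position $u$. We choose the candidate with the largest \emph{gain},
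meaning the reduction in the residual sum of squares. Ties are broken by a fixed
ordering of the candidates.

\begin{theorem}\label{thm:standard}
Let Assumption~\ref{as:unif} hold and let $4\le p_0<p$. Suppose that
$m,w\in C^1(\X)$ depend only on $x_1,\dots,x_{p_0}$ and have strictly positive
partial derivatives in these coordinates. Grow standard trees, with
$n=\lceil r/\lambda\rceil$ for a fixed $\lambda\in(0,1/2]$.

There is $c>0$, and for every large $k$ there is $r=r(k)$ with
$(\log r)^2\le k\le(\log r)^3$, such that $b=-\E B$ satisfies
$b\ge c\sqrt{k/n}$ and, as $k\to\infty$,
\begin{equation}\label{eq:twosided}
\P\bigl(\RF(\mu)-\E\RF(\mu)\ge cb\bigr)\ge c,\qquad
\P\bigl(\RF(\mu)-\E\RF(\mu)>2b\bigr)\to0 .
\end{equation}
Along this sequence, $\sqrt n(\RF(\mu)-\E\RF(\mu))$ is not tight, and there are
no constants $\sigma_n>0$ for which
$(\RF(\mu)-\E\RF(\mu))/\sigma_n\Dto N(0,1)$.
\end{theorem}

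We do not know the order of $b$, and the proof does not need it. If the root
cuts an irrelevant coordinate at position $u$, its children are copies of the
original problem with about $ur$ and $(1-u)r$ observations. If $U[B]$ were
concentrated, the bias could not depend on which $u$ the noise selects. Then
\begin{equation}
u\,b(ur)+(1-u)\,b((1-u)r)
\end{equation}
would be nearly constant in $u$. But $r\,b(r)$ lies between multiples of
$r^{1/2}$ and $r^{1-\gamma}$ for some $\gamma>0$, so it must be strictly concave
on some scales. Hence $U[B]$ fluctuates on the scale of its mean. Since it has a
fixed sign, it cannot be Gaussian.

\begin{remark}
The argument for splitting stability in \cite[Proposition 4]{li} compares
candidates whose population criteria differ. Along an irrelevant coordinate, all
candidates have population gain zero. These ties drive
Theorem~\ref{thm:standard}.
\end{remark}

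\section{Limit Laws for Two-Cut Trees}
\subsection{The Splitting Rule}
Theorem~\ref{thm:standard} does not identify a limit, and its subsamples are
larger than those in \cite{wa,li}. We now address both points for a rule which
can be solved exactly.

Fix a rational $\alpha\in[5/11,1/2)$. Let $k/\log n\to\infty$ and $k=n^{o(1)}$,
and put $v=k/r$. In the \emph{two-cut tree}, a node of volume at most $v$ is a
leaf. Any other node, at depth $t$, is cut along coordinate $(t\bmod p)+1$, at
relative position $\alpha$ or $1-\alpha$, whichever has the larger gain. The
rule thus has the cyclic and predetermined splits of \cite{li}, with the cyclic
step always taken. Throughout this section, $p\ge4$, $m,w\in C^2(\X)$,
Assumption~\ref{as:unif} holds, and $r\asymp n^\beta$ for some $\beta\in(0,1]$.

Since $(1-\alpha)^4\le\alpha^3$, every node satisfies
\begin{equation}\label{eq:shape}
(\diam A)^{4/3}\le C\min_j\ell_j(A)\le C|A|^{1/p}.
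\end{equation}
Leaves have volume in $(\alpha v,v]$, so Assumption~\ref{as:leaf} holds. The
conclusions of \cite{wa,li} are valid for this forest.

\begin{proposition}\label{prop:point}
If $2p/(2p+3)<\beta<1$, then for distinct $x_1,\dots,x_q\in\X$ there are
constants $\sigma_n(x_a)$ such that
$\bigl((\RF(x_a)-m(x_a))/\sigma_n(x_a)\bigr)_{a\le q}\Dto N(0,I)$.
\end{proposition}

\subsection{Continuation Values}
A \emph{potential node} is a box reached by some sequence of candidate cuts; we
distinguish boxes reached by different sequences. For such a node, let
$V_j(A)=\sum_{L\subseteq A}|L|\,\ell_j(L)^2$, where the sum is over the leaves
of the subtree grown from $A$. Let $B_A$ be the corresponding part of
\eqref{eq:B}. Either cut produces the same two shapes, so $V_j(A)$ is not
random. The data decide only where the leaves of each shape are placed.

Put $\varphi(t)=\alpha^t+(1-\alpha)^t$, and define $\theta$ by
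\begin{equation}\label{eq:theta}
\varphi(3-\theta)\,\varphi(1-\theta)^{p-1}=1 .
\end{equation}
The left side increases in $\theta$ and is less than one at $\theta=0$. By
H\"older's inequality it exceeds one at $\theta=2/p$. Hence
$0<\theta<2/p\le1/2$. Write $g_j=\partial_jm\,\partial_jw$, and let $x_A$ be the
center of $A$.

\begin{proposition}\label{prop:value}
Uniformly in the node and the data,
\begin{equation}\label{eq:taylor}
B_A=-\frac1{12}\sum_j\bigl(g_j(x_A)+O(\diam A)\bigr)V_j(A).
\end{equation}
There are constants $c_j>0$ such that
$V_j(A)/(12v^\theta)\to c_j|A|^{1-\theta}\ell_j(A)^2$ for each fixed potential
node whose depth is a multiple of $p$.
\end{proposition}

\subsection{The Limiting Tree}
We assume from now on that each coordinate $j$ is of one of three types:
\begin{itemize}
\item \emph{curved}, if $\partial_jm$ and $\partial_j^2m$ have no zeros on $\X$;
\item \emph{linear}, if $\partial_jm$ is a nonzero constant;
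\item \emph{irrelevant}, if $\partial_jm\equiv0$.
\end{itemize}
Suppose $A$ is to be cut along $j$. Let $A^+$ and $A^-$ be its upper and lower
slabs of relative width $\alpha$. Let $N_A,N_\pm$ and $\bar Y_A,\bar Y_\pm$ be
the counts and mean responses of the splitting sample in these boxes. Cutting
off $A^\pm$ has gain $N_A\hat a_\pm^2$, where
\begin{equation}
\hat a_\pm=\sqrt{\frac{N_\pm}{N_A-N_\pm}}\;(\bar Y_\pm-\bar Y_A).
\end{equation}
So the decision is $\sgn\hat\Delta_{A,1}\cdot\sgn\hat\Delta_{A,2}$, where
$\hat\Delta_{A,1}=\hat a_+-\hat a_-$ and $\hat\Delta_{A,2}=\hat a_++\hat a_-$,
and the value $+1$ means that $A^+$ is cut off. The population values
$\Delta_{A,1}$ and $\Delta_{A,2}$ are $\sqrt{\alpha/(1-\alpha)}$ times
\[
m_{A^+}-m_{A^-}\qquad\text{and}\qquad m_{A^+}+m_{A^-}-2m_A .
\]
For a curved coordinate they have the signs of $\partial_jm$ and
$\partial_j^2m$. For a linear coordinate only the second vanishes, and for an
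irrelevant coordinate both do. Each nonzero value has magnitude at least
$c\,\ell_j(A)^2$. The three types thus leave zero, one or two signs to the
noise.

Let $L^2_0$ be the space of square integrable, mean zero functions of $Z$. Put
$\G_rf=r^{-1/2}\sum_{i\le r}f(Z_i)$, and let $\G$ be the centered Gaussian
process on $L^2_0$ with $\E[\G f\,\G f']=\langle f,f'\rangle$. Let
$f_{A,e}\in L^2_0$ be the influence function of $\hat\Delta_{A,e}$. The
\emph{limiting tree} is the infinite tree obtained on replacing
$\sgn\hat\Delta_{A,e}$ by $\sgn\Delta_{A,e}$ if $\Delta_{A,e}\ne0$, and by
$\sgn\G f_{A,e}$ otherwise.

Descend this tree at random. Choose a child of relative volume $u$ with
probability proportional to $u^{3-\theta}$ at cuts along $j$, and to
$u^{1-\theta}$ at other cuts. Let $\nu_j$ be the law, given $\G$, of the point
reached. Define the bounded random variable
\begin{equation}
\Psi=\Psi(\G)=-\sum_jc_j\int\partial_jm\,\partial_jw\,d\nu_j .
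\end{equation}
Its first two Wiener kernels, $\kappa_1\in L^2_0$ and the symmetric
$\kappa_2\in L^2_0\otimes L^2_0$, are given by
\begin{equation}\label{eq:kappa}
\langle\kappa_1,f\rangle=\E[\Psi\,\G f],\qquad
\langle\kappa_2,f\otimes f'\rangle
=\E\bigl[\Psi\,(\G f\,\G f'-\langle f,f'\rangle)\bigr].
\end{equation}

\begin{proposition}\label{prop:proj}
The statistic $F=B/v^\theta$ is uniformly bounded. Its first two Hoeffding
kernels satisfy $\sqrt r\,F_1\to\kappa_1$ and $rF_2\to\kappa_2$ in $L^2$. If no
coordinate is linear, then $r\E F_1^2\le Cr^{-\eta}$ for some
$\eta=\eta(\alpha,p)>0$.
\end{proposition}
The reason for the last statement is that, without linear coordinates, random
signs occur in pairs, so $\Psi$ is an even function of $\G$. We must also rule
out cancellation among the levels of the tree.

\begin{proposition}\label{prop:nondeg}
Suppose that $m$ is not constant, and that $j$ is the first coordinate which is
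not curved. For all $w$ outside a proper closed subspace of $C^2(\X)$, we have
$\kappa_1\ne0$ if $j$ is linear, and $\kappa_2\ne0$ if $j$ is irrelevant.
\end{proposition}
Since $\Psi$ is linear in $w$ and vanishes for constant $w$, the conclusion
holds for an open dense set of positive $C^2$ probability densities.

\subsection{The Limit Theorem}
\begin{theorem}\label{thm:limit}
For the two-cut forest, put $D_n=\RF(\mu)-\E\RF(\mu)$. In \emph{(a)--(c)}, let
$\beta<1$.
\begin{enumerate}
\item[(a)] If all coordinates are curved, then $\sqrt nD_n\Dto N(0,\Sigma)$ and
$n\hat V\Pto\Sigma$.
\item[(b)] If some coordinate is linear, then with $a_n=(r/n)^{1/2}v^\theta$,
\[
D_n/a_n\Dto N(0,\|\kappa_1\|^2)\qquad\text{and}\qquad
\hat V/a_n^2\Pto\|\kappa_1\|^2 .
\]
\item[(c)] There is $\beta_0(\alpha,p)<1$ such that, if $\beta>\beta_0$, some
coordinate is irrelevant and none is linear, then with $a_n=(r/n)v^\theta$,
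\[
\Bigl(\frac{D_n}{a_n},\frac{\hat V}{a_n^2}\Bigr)\Dto
\Bigl(\frac12\sum_l\lambda_l(G_l^2-1),\ \sum_l\lambda_l^2G_l^2\Bigr).
\]
Here the $\lambda_l$ are the eigenvalues of $\kappa_2$ and the $G_l$ are IID
standard normal.
\item[(d)] If instead $r/n\to\rho^2>0$, then, with $\G'$ an independent copy of
$\G$,
\[
v^{-\theta}\bigl(\RF(\mu)-\mu(m)\bigr)\Dto
\E\bigl[\Psi(\rho\,\G+\sqrt{1-\rho^2}\,\G')\mid\G\bigr].
\]
\end{enumerate}
In \emph{(b)} and \emph{(c)}, $\sqrt n\,a_n\to\infty$.
\end{theorem}

By Proposition~\ref{prop:nondeg}, the limit in (c) is nondegenerate for every
nonconstant $m$ and generic $w$. It is then not Gaussian, since its fourth
cumulant is $3\sum\lambda_l^4>0$. The limit of the jackknife is random, and its
mean is twice the variance of the limit law. The limit in (b) is nondegenerate
for generic $w$ if no irrelevant coordinate precedes the first linear one. The
limit in (d) is bounded. Its first two kernels are $\rho\kappa_1$ and
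$\rho^2\kappa_2$, so it is not constant in the setting of
Proposition~\ref{prop:nondeg}.

\section{Conclusion}
Joint normality and independence at finitely many points do not determine the
law of a weighted average of a random forest. The average has a second
component, $U[B]$, which records the influence of noise on the first splits. For
balanced deep trees it is negligible in dimension at most three. In higher
dimension it can dominate, and an irrelevant covariate can make it non-Gaussian.

Several questions remain open. For standard trees, we disprove the central limit
theorem along a sequence of sample sizes with $s\asymp n$, but we obtain limit
laws only for two-cut trees. Our value of $\beta_0$ is not optimized. Both
theorems assume a uniform design and finitely many candidate cuts, and we have
not treated leaves of bounded size.

\appendix
\section{Proofs}
Positive constants $c,C$ may change from line to line. We use the Hoeffding
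decomposition \cite[Chapters 11--12]{vdv}. A symmetric function $h$ of $t$
observations has kernels $h_a$ and weights $W_a=\binom ta\E h_a^2$, with
$\sum_{a\ge1}W_a=\Var h$. Then $U[h]-\E h$ is the orthogonal sum of
$U_a=\binom taU[h_a]$, and
\begin{equation}\label{eq:hoeff}
\Var U_a=\binom ta\binom na^{-1}W_a\le(t/n)^aW_a .
\end{equation}
A nonsymmetric $h$ is first symmetrized, which does not increase its variance.

Write $\hat V(U)$ for the jackknife applied to a $U$-statistic $U$. Its square
root is a seminorm. Since $U$ is the average of the $U_{-i}$, we have
$\E(U_{-i}-U)^2=\Var U_{-i}-\Var U$. As in \cite{es}, this gives, for
$t\le n/2$,
\begin{equation}\label{eq:jack}
\E\hat V(U)=\sum_a\frac{a(n-1)}{n-a}\Var U_a\le2\sum_aa(t/n)^aW_a
\le\frac{2t}n\Var h .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:decomp}]
Define $R=\int T\,d\mu-\mu(m)-B_\Pi-r^{-1}\sum_iw(X_i)\varepsilon_i$, where sums
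over $i$ run through the estimation sample. Applying $U$ gives the identity. Let
$\bar m$ and $\bar w$ equal $m_L$ and $w_L$ on each leaf $L$. Let $N_L$ count
the estimation observations in $L$, and put $E_L=\sum_{X_i\in L}(Y_i-m_L)$. Then
$R=R_0+R_1+R_2$, where
\begin{gather*}
R_0=-\sum_{N_L=0}\mu(L)m_L,\qquad
R_1=\sum_{N_L>0}w_L\Bigl(\frac{P(L)}{N_L}-\frac1r\Bigr)E_L,\\
R_2=\frac1r\sum_i\bigl[(\bar w-w)(X_i)\,\varepsilon_i
+\bar w(X_i)(m-\bar m)(X_i)\bigr].
\end{gather*}
We always have $\E(R^2\mid\Pi)\le C$. So partitions with $\min P(L)<k_0/r$
contribute $o(1/n)$ to $\E R$ and $\E R^2$. Condition on any other partition.

Each leaf is empty with probability at most $e^{-k_0}$, so the first two moments
of $R_0$ are $O(e^{-k_0})$. The terms $R_1$ and $R_2$ have mean zero. Given the
counts, the $E_L$ are independent and centered, with variances at most $CN_L$.
If $N\sim\Bin(r,\pi)$, $N'\sim\Bin(r+1,\pi)$ and $r\pi\ge1$, then
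\[
\E\Bigl[\frac{(r\pi-N)^2}{N};N>0\Bigr]\le2\E\frac{(r\pi-N)^2}{N+1}
\le\frac{2\E(r\pi+1-N')^2}{(r+1)\pi}\le4 .
\]
Hence $\E(R_1^2\mid\Pi)\le Cr^{-2}\sum w_L^2\le C/(rk_0)$. Also, with norms in
$L^2(P)$,
\[
r\E(R_2^2\mid\Pi)\le C\|\bar w-w\|^2+C\|w(m-\bar m)\|^2 .
\]
Approximation by continuous functions and Assumption~\ref{as:leaf} show that
$\E\|\bar w-w\|^2$ and $\E\|\bar m-m\|^2$ tend to zero. Since $m$ is bounded, so
does $\E\|w(m-\bar m)\|^2$. This proves the bounds on $R$. The other claims
follow from \eqref{eq:hoeff}, \eqref{eq:jack} and the central limit theorem,
because the jackknife of a sample mean is the sample variance divided by $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
(a) Fix $j$ and give a node the value $|A|^{4/9}\ell_j(A)^2$. A cut along
another coordinate multiplies the total value by at most $2^{5/9}$. A cut along
$j$ multiplies it by at most $(1/3)^{22/9}+(2/3)^{22/9}<0.44$. Since
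$0.44\cdot2^{10/9}<1$, the products of these factors are bounded uniformly in
the depth. Therefore $\sum_L|L|^{4/9}\ell_j(L)^2\le C$, and
\[
|B_\Pi|\le C\sum_L|L|(\diam L)^2\le Cv^{5/9}=o(n^{-1/2}).
\]
Now apply Proposition~\ref{prop:decomp}.

(b) By the inequality of arithmetic and geometric means,
$-B_\Pi=\frac1{6p}\sum_L|L|\sum_j\ell_j(L)^2\ge\frac16\sum_L|L|^{1+2/p}$. So
$-U[B]\ge(\frac16-o_{\P}(1))(k_0/r)^{2/p}$, and
$\sqrt n(k_0/r)^{2/p}\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:standard}]
For a given $k$, let $S_N$ be the statistic $-B$ for a splitting sample of size
$N$, and put $b(N)=\E S_N$. Let $S_A$ be the analogous sum, averaged over $\xi$,
for the subtree grown from a node $A$. Let $I_k$ be the set of integers in
$[\exp k^{1/3},\exp k^{1/2}]$. Limits are taken as $k\to\infty$, uniformly in
$N\in I_k$. An event is \emph{negligible} if its probability is $O(N^{-10})$.
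Choose $\alpha>0$ with $\Gamma\subset[\alpha,1-\alpha]$.

\emph{Step 1: rough bounds.} For small $c$, the functions $m$ and $w$ remain
nondecreasing after $c(x_1+\dots+x_4)$ is subtracted. Nondecreasing functions of
independent variables have nonnegative covariance \cite{harris}. So for every
box,
\[
C(\diam L)^2\ge\Cov_L(m,w)\ge c\sum_{j\le4}\ell_j(L)^2\ge c|L|^{1/2}.
\]
In particular, $0\le S_A\le C$.

Only $N^{O(1)}$ boxes of volume at least $\alpha k/(2N)$ can be reached by
candidate cuts, and $k\ge(\log N)^2$. By Chernoff's bound, all leaves have
volume in $[\alpha k/(2N),2k/N]$ outside a negligible event. They then have
depth at least $c\log N$. Each coordinate is forced with positive probability at
each node, so $\E\sum_A|A|(\diam A)^2\le Ce^{-ct}$, where the sum is over the
nodes of depth $t$. It follows that Assumption~\ref{as:leaf} holds, and that for
some $\gamma\in(0,1/2]$,
\begin{equation}\label{eq:rough}
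c\sqrt{k/N}\le b(N)\le CN^{-\gamma}\qquad(N\in I_k).
\end{equation}

We claim that $\max_{N\in I_k}\E|U[S_N]-b(N)|/b(N)$ is bounded away from zero
for large $k$, where $U$ uses $n=\lceil N/\lambda\rceil$ observations. In Steps
2--4 we suppose that it tends to zero along a subsequence, and derive a
contradiction.

\emph{Step 2: weighting by $S_N$ preserves Gaussian limits.} Let $f$ be a fixed
vector of square integrable, mean zero functions of $Z$, and write
$\G_Nf=N^{-1/2}\sum_{i\le N}f(Z_i)$. For fixed $t$, put
\[
\zeta_i=\frac{\exp(\mathrm i\,t\cdot f(Z_i)/\sqrt N)}
{\E\exp(\mathrm i\,t\cdot f(Z)/\sqrt N)} .
\]
The $\zeta_i$ are IID with mean one, and $|\prod_{i\le n}\zeta_i|\le C$ because
$n=O(N)$. Hence
\[
\Bigl|\E\Bigl[S_N\prod_{i\le N}\zeta_i\Bigr]-b(N)\Bigr|
=\Bigl|\E\Bigl[(U[S_N]-b(N))\prod_{i\le n}\zeta_i\Bigr]\Bigr|=o(b(N)).
\]
By L\'evy's continuity theorem, $\G_Nf$ has the same Gaussian limit under the
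law with density $S_N/b(N)$ as under the original law.

\emph{Step 3: comparing two cuts at the root.} Define
\[
H_u(N)=u\E b(\Bin(N,u))+(1-u)\E b(\Bin(N,1-u)).
\]
Fix $u_0\in\Gamma\setminus\{1/2\}$, and put $N_1=\exp(2k^{1/3})$ and
$N_2=\exp k^{1/2}$. We show that, for $N_1\le N\le N_2$,
\begin{equation}\label{eq:flat}
H_{1/2}(N)-H_{u_0}(N)=o\Bigl(b(N)+\sum_{u\in\Gamma}H_u(N)\Bigr).
\end{equation}
Let $G=\G_Nf$, where $f$ has the entries
\[
f_{j,u}(x,y)=\frac{\1\{x_j\le u\}-u}{\sqrt{u(1-u)}}\,(y-\E Y),
\qquad j>p_0,\ u\in\Gamma .
\]
Its Gaussian limit $G^\infty$ is nondegenerate. Outside a negligible event, the
gain of $(j,u)$ at the root is $G_{j,u}^2+o(1)=O((\log N)^2)$ for $j>p_0$, and
is at least $cN$ for $j\le p_0$. By \eqref{eq:rough}, negligible events may be
ignored in the expectations below.

Let $y^*$ have entries $2$ at $(p,1/2)$ and $(p,u_0)$, and distinct entries in
$(0,1)$ elsewhere. Fix a small $\epsilon$. Choose smooth $\chi_1,\chi_2\ge0$,
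supported within distance $\epsilon$ of $y^*$, such that
$\E\chi_1(G^\infty)=\E\chi_2(G^\infty)=1$. Choose them so that
$y_{p,1/2}>y_{p,u_0}$ on the support of $\chi_1$, with the opposite inequality
on the support of $\chi_2$. Put $\chi=\chi_1-\chi_2$. By Step 2,
\begin{equation}\label{eq:expand}
o(b(N))=\E[\chi(G)S_N]=\sum_J\P(J)\sum_{(j,u)}\sum_A
\E\bigl[\chi(G)\1\{(j,u)\text{ wins in }J\}S_A\bigr],
\end{equation}
where $A$ runs over the two children of the cut $(j,u)$.

Suppose first that $J$ contains a relevant coordinate. We may then replace $J$
by $J\cap\{1,\dots,p_0\}$. Condition on all the data except the irrelevant
coordinates of the observations outside $A$. This fixes the winner and $S_A$.
It leaves $G$ equal to a constant plus a sum of independent centered vectors.
Outside a negligible event, these vectors are $O(\log N/\sqrt N)$, and their
total covariance tends to a fixed positive multiple of $\Var G^\infty$. By
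Lindeberg's theorem, the conditional mean of $\chi(G)$ is
$\int\chi(y)\phi(y-z)\,dy+o(1)$, uniformly in the constant $z$, for a fixed
Gaussian density $\phi$. The ratio of $\phi(\cdot-z)$ to the density of
$G^\infty$ is Lipschitz near $y^*$, uniformly in $z$. So the integral is at most
$C\epsilon$ in absolute value, with $C$ independent of $\epsilon$. Since
$S_A\ge0$, all such terms together contribute at most $(C\epsilon+o(1))b(N)$ in
absolute value.

Suppose next that $J$ contains only irrelevant coordinates. Then
$\chi(G)\1\{(j,u)\text{ wins}\}$ may be replaced by $\tilde\chi(G)$, defined as
follows. If $p\in J$, then $\tilde\chi$ is $\chi_1$ for the cut $(p,1/2)$, is
$-\chi_2$ for $(p,u_0)$, and is zero otherwise. If $p\notin J$, it is $\chi$ for
one cut and zero for the others. Condition on which observations fall in $A$.
Outside a negligible event, their number $M$ is $(|A|+o(1))N$ and lies in $I_k$.
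After side $j$ is rescaled, these observations are an IID sample from the
original distribution, and $S_A=|A|S_M$. Since $Y$ is independent of the
irrelevant coordinates, $f$ has mean zero both on $A$ and off $A$. Apply Step 2
to the observations in $A$, and the central limit theorem to the others, which
are independent of them. This gives
\[
\E[\tilde\chi(G)S_A\mid M]=|A|\,b(M)\bigl(\E\tilde\chi(G^\infty)+o(1)\bigr).
\]
These terms therefore contribute $\pi(H_{1/2}-H_{u_0})+o(\sum_uH_u)$ to
\eqref{eq:expand}, where $\pi\ge\P(J=\{p\})>0$ is a constant. Letting
$\epsilon\to0$ proves \eqref{eq:flat}.

\emph{Step 4: summing over sample sizes.} Put $N_0=N_1^4$ and
\[
h(x)=\min\bigl\{(x/N_0)^{-1/4},\,(x/N_0)^{-1+\gamma/2}\bigr\},\qquad
Q=\sum_{N_1\le M\le N_2}h(M)b(M).
\]
The terms with $N_0\le M\le2N_0$ and \eqref{eq:rough} give $Q\ge cN_1^2$. We
claim that for fixed $u\in[\alpha,1-\alpha]$,
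\begin{equation}\label{eq:sum}
\sum_{N_1\le N\le N_2}h(N)\,u\E b(\Bin(N,u))
=\sum_{N_1\le M\le N_2}h(M/u)\,b(M)+o(Q).
\end{equation}
Indeed, $N\mapsto u\P(\Bin(N,u)=M)$ is a negative binomial distribution on
$N\ge M$, concentrated within $O(\sqrt M)$ of $M/u$. So for
$N_1\le M\le\alpha N_2/2$, the coefficient of $b(M)$ on the left is
$(1+o(1))h(M/u)$. The terms with $M<N_1$ total at most
$CN_1h(N_1)=CN_1^{7/4}=o(Q)$. On either side, the terms with $M>\alpha N_2/2$
total at most $CN_0N_2^{-\gamma/2}=o(1)$. This proves \eqref{eq:sum}.

Let $a\in\{1/4,1-\gamma/2\}$ be the exponent which attains the minimum in
$h(2M)$. By strict concavity of $x^a$,
\[
h\Bigl(\frac M{u_0}\Bigr)+h\Bigl(\frac M{1-u_0}\Bigr)
\le\bigl[(2u_0)^a+(2-2u_0)^a\bigr]h(2M)\le(2-c)\,h(2M).
\]
Also $h(2M)\ge h(M)/2$. Thus \eqref{eq:sum} gives
$\sum_Nh(N)(H_{1/2}(N)-H_{u_0}(N))\ge cQ$. By \eqref{eq:flat} and
\eqref{eq:sum}, the same sum is $o(Q)$. This contradiction proves the claim made
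in Step 1.

\emph{Step 5: conclusion.} Choose $r\in I_k$ with $\E|U[S_r]-b|\ge cb$, where
$b=b(r)$. The variable $b-U[S_r]$ has mean zero and is at most $b$. Its positive
part has mean at least $cb/2$, so it exceeds $cb/4$ with probability at least
$c/4$. By Proposition~\ref{prop:decomp} and \eqref{eq:rough},
\[
\RF(\mu)-\E\RF(\mu)=b-U[S_r]+o_{\P}(b).
\]
This proves \eqref{eq:twosided}, and tightness fails because
$\sqrt n\,b\to\infty$. If a normal limit held with scale $\sigma_n$, the second
part of \eqref{eq:twosided} would force $b/\sigma_n\to\infty$. That contradicts
the first part.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:point}]
We adapt the variance bound of \cite{lj,wa}. Let $T^0(x)$ be the mean of the
estimation errors $\varepsilon_i$ in $L(x)$, or zero if there are none. By
\eqref{eq:shape},
\[
\E|\RF(x)-m(x)-U[T^0(x)]|\le Cv^{3/(4p)}+Ce^{-\alpha k}.
\]
The H\'ajek projection of $U[T^0(x)]$ is $n^{-1}\sum_iK_x(X_i)\varepsilon_i$,
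where
\[
K_x(z)=\E\Bigl[\1\{z\in L(x)\}\frac{1-(1-|L(x)|)^r}{|L(x)|}\Bigr].
\]
By \eqref{eq:hoeff}, the residual has variance $O((s/n)^2)$. We have
$K_x\le1/(\alpha v)$ and $\int K_x\to1$. The support of $K_x$ lies in
$\{z:\prod_j|z_j-x_j|\le v\}$, which has volume $O(v(\log n)^{p-1})$. By the
Cauchy--Schwarz inequality,
\[
\sigma_n^2(x):=\frac{\sigma^2}n\int K_x^2\ge\frac c{nv(\log n)^{p-1}}
=n^{\beta-1-o(1)}.
\]
Both errors above are therefore $o_{\P}(\sigma_n(x))$. Lindeberg's condition
holds because $\sup K_x/(n\sigma_n(x))\to0$. Finally, by \eqref{eq:shape}, the
functions $K_{x_a}$ eventually have disjoint supports, so the projections are
uncorrelated.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
Taylor expansion gives
$\Cov_L(m,w)=\frac1{12}\sum_jg_j(x_L)\ell_j(L)^2+O((\diam L)^3)$. Since $g_j$ is
Lipschitz, summing over $L\subseteq A$ gives \eqref{eq:taylor}.

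Let $H(t)$ be the value of $v^{-\theta}V_j(\X)$ at $v=e^{-t}$. If the depth of
$A$ is a multiple of $p$, scaling gives
\[
v^{-\theta}V_j(A)=|A|^{1-\theta}\ell_j(A)^2H(t+\log|A|).
\]
It suffices to show that $H$ has a positive finite limit. By \eqref{eq:theta},
the weights $|A|^{1-\theta}\ell_j(A)^2$ sum to one over the $2^p$ nodes of depth
$p$ in a tree. Let $\tau=-\log|A|$ for a node drawn with these weights. Then
$H(t)=\E H(t-\tau)$ for $t>t_0=p\log(1/\alpha)$. So on $[0,\infty)$, the
function $H(t)-\E[H(t-\tau);\tau\le t]$ is bounded, piecewise continuous and
compactly supported. Since $\alpha$ is rational and differs from $1/2$, the
ratio $\log\alpha/\log(1-\alpha)$ is irrational, and $\tau$ is nonarithmetic.
The key renewal theorem \cite[Section XI.1]{feller} shows that $H$ converges.
The limit is positive because, by induction, $H\ge\inf_{[0,t_0]}H>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:proj}]
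Proposition~\ref{prop:value}, applied at the root, shows that $F$ is bounded.
Below, $K\ge\alpha^{-p}$ denotes a constant depending only on $\alpha$ and $p$,
which we enlarge finitely many times.

\emph{Step 1: a smooth approximation.} Let $d$ satisfy $\alpha^{pd}>v$, and let
$0<\tau<1$. By \eqref{eq:taylor}, $F$ is within $C(1-\alpha)^d$ of
\begin{equation}\label{eq:top}
-\frac1{12v^\theta}\sum_{A\text{ of depth }pd}\ \sum_jg_j(x_A)V_j(A).
\end{equation}
This is a bounded function of the signs of $\hat\Delta_{A,e}$ at the potential
nodes of depth less than $pd$. There are at most $2\cdot4^{pd}$ such signs.
Extend the function multilinearly from $\{-1,1\}$ to $[-1,1]$ in each sign,
which preserves the bound.

Let $f$ be the vector of those $f_{A,e}$ with $\Delta_{A,e}=0$. Fix a smooth odd
$\psi:\R\to[-1,1]$ with $\psi=1$ on $[1,\infty)$. Define $\Phi_r(y)$ by
substituting $\sgn\Delta_{A,e}$ for a sign if $\Delta_{A,e}\ne0$, and
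$\psi(y_{A,e}/\tau)$ otherwise. The derivatives of $\Phi_r$ of order at most
four have norm at most $CK^d\tau^{-4}$.

Each $\hat\Delta_{A,e}$ is a function of the six sample means of $\1_A$,
$\1_{A^\pm}$, $Y\1_A$ and $Y\1_{A^\pm}$. This function is homogeneous of degree
zero, so by Euler's identity $f_{A,e}$ vanishes for $x\notin A$. Within distance
$c|A|$ of the population means, its first two derivatives are bounded by $CK^d$.
The six means have mean squared error $O(1/r)$. Taylor's theorem and Markov's
inequality therefore give
\[
\P\bigl(|\sqrt r(\hat\Delta_{A,e}-\Delta_{A,e})-\G_rf_{A,e}|>\tau\bigr)
\le\frac{CK^d}{\tau\sqrt r},
\]
where we include the event that $\hat\Delta_{A,e}$ is undefined. Similarly, a
nonzero $\Delta_{A,e}$, which has magnitude at least $cK^{-d}$, is estimated
with the wrong sign with probability at most $CK^d/r$.

The coefficient of $y$ in the influence function of $\hat a_\pm$ is
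$\sqrt{\alpha/(1-\alpha)}\,(\alpha^{-1}\1_{A^\pm}-\1_A)/|A|$. Hence
$\E f_{A,e}^2\ge c$, while $\E|f|^4\le CK^d$. By the Berry--Esseen theorem,
$\P(|\G_rf_{A,e}|\le\tau)\le C\tau+CK^dr^{-1/2}$. A union bound now yields
\begin{equation}\label{eq:approx}
\E(F-\Phi_r(\G_rf))^2\le C(1-\alpha)^{2d}
+CK^d\Bigl(\tau+\frac1{\tau\sqrt r}\Bigr).
\end{equation}
For fixed $d$ and $\tau$, Proposition~\ref{prop:value} shows that $\Phi_r$
converges uniformly to a function $\Phi$ with bounded derivatives. By
\eqref{eq:theta}, $\nu_j(A)=|A|^{1-\theta}\ell_j(A)^2$ for nodes of depth $pd$
in the limiting tree. So the same union bound gives
\begin{equation}\label{eq:approx2}
\E(\Psi-\Phi(\G f))^2\le C(1-\alpha)^{2d}+CK^d\tau .
\end{equation}

\emph{Step 2: convergence of the kernels.} Fix $d$ and $\tau$. The first two
Hoeffding kernels of $\Phi(\G_rf)$ are expected first and mixed second
differences of $\Phi$, with increments $(f(z)-f(Z))/\sqrt r$. By Taylor's
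theorem and dominated convergence, after multiplication by $\sqrt r$ and $r$
they converge in $L^2$ to
\[
f(z)^\intercal\E\nabla\Phi(\G f)\qquad\text{and}\qquad
f(z)^\intercal\E[\nabla^2\Phi(\G f)]\,f(z').
\]
By Gaussian integration by parts, these are the kernels \eqref{eq:kappa} of
$\Phi(\G f)$. The maps $F\mapsto\sqrt rF_1$, $F\mapsto rF_2$ and
$\Psi\mapsto\kappa_a$ are linear, with $L^2$ operator norm at most two. Use
\eqref{eq:approx} and \eqref{eq:approx2}, and let $r\to\infty$, then
$\tau\to0$, then $d\to\infty$.

\emph{Step 3: the even case.} Suppose that no coordinate is linear. The sum
\eqref{eq:top} depends on the two signs at a node only through their product, so
$\Phi_r$ is even. With $S'=r^{-1/2}\sum_{i=2}^rf(Z_i)$,
\[
\E[\Phi_r(\G_rf)\mid Z_1]=\E\Phi_r(S')
+\frac{f(Z_1)^\intercal\E\nabla\Phi_r(S')}{\sqrt r}
+O\Bigl(\frac{K^d|f(Z_1)|^2}{\tau^4r}\Bigr).
\]
Replace the summands of $S'$ one at a time by centered Gaussian vectors with the
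same covariance. This changes $\E\nabla\Phi_r(S')$ by at most
$CK^d\tau^{-4}r^{-1/2}$. After the replacement the expectation is zero, because
$\nabla\Phi_r$ is odd. Hence $r\Var\E[\Phi_r(\G_rf)\mid Z_1]\le CK^d\tau^{-8}/r$.
Take $\tau=r^{-1/10}$ and $d=\lfloor\log r/(20\log K)\rfloor$, for which
$\alpha^{pd}\ge r^{-1/20}>v$. With \eqref{eq:approx}, we obtain
\[
r\E F_1^2\le C(1-\alpha)^{2d}+Cr^{-1/20}\le Cr^{-\eta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nondeg}]
The kernels are bounded linear functions of $w\in C^2(\X)$, so it suffices to
find one suitable $w$. Let $\psi$ be smooth on $[0,1]$. If $j$ is linear, put
$i=j$ and $w(x)=\int_0^{x_j}\psi$. If $j$ is irrelevant, choose a relevant $i$
and put $w(x)=x_i\psi(x_j)$. In both cases
\begin{equation}\label{eq:psi}
\Psi=-c_i\int\psi(x_j)\,\partial_im\,d\nu_i,
\end{equation}
where $\partial_im$ has constant sign and depends only on curved coordinates.

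The nodes of depth $j-1$ in the limiting tree are not random. Fix one of them,
$A$. Let $H=\G f_{A,2}$ if $j$ is linear, and $H=\G f_{A,1}\,\G f_{A,2}$ if $j$
is irrelevant. Up to a fixed sign, the decision at $A$ is $\sgn H$. In the
irrelevant case, $f_{A,1}$ is odd and $f_{A,2}$ is even under reflection of
$x_j$, so they are orthogonal. Thus $\E H=0$ in both cases, and by
\eqref{eq:kappa} we need only arrange that $\E[H\Psi]\ne0$. By bounded pointwise
approximation, it is enough to prove this for \eqref{eq:psi} with
$\psi=\1_{(1-\alpha,1]}-\1_{[0,\alpha]}$.

The descent defining $\nu_i$ makes independent choices between the smaller and
the larger child. Fix $\G$, and condition on all choices at cuts along
coordinates other than $j$, taking values which lead through $A$. All cuts along
a given curved coordinate have the same orientation, so this conditioning fixes
$\partial_im$. The conditional law of $x_j$ is a \emph{cascade}: the interval is
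cut at $\alpha$ or $1-\alpha$, the shorter piece receives mass $\omega$, and each
piece carries a rescaled cascade. Here
\[
\frac\omega{1-\omega}=t^a,\qquad t=\frac\alpha{1-\alpha},\qquad
a\in\{1-\theta,\,3-\theta\}.
\]
Thus $\omega<1/2$ and $\omega\ne\alpha$. Let $\delta$ be the supremum, over all
cascades, of the Kolmogorov distance from the uniform law. Splitting at the
first cut gives $\delta\le|\omega-\alpha|+(1-\omega)\delta$, so
$\delta\le|\omega-\alpha|/\omega$.

If the decision at $A$ is $+1$, the upper slab has mass $\omega$, and the lower
slab has mass within $(1-\omega)\delta$ of $(1-\omega)t$. So the conditional
mean of $\psi(x_j)$ is within $|\omega-\alpha|/t^a$ of
\[
\omega-(1-\omega)t=\frac{\omega-\alpha}{1-\alpha}.
\]
Since $t^a\ge(5/6)^3>6/11\ge1-\alpha$, this mean has the sign of
$\omega-\alpha$. If the decision is $-1$, it has the opposite sign, by
reflection. It follows that $H\int_A\psi(x_j)\partial_im\,d\nu_i$ is almost
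surely nonzero and of one sign.

The integral over any other node $A'$ of depth $j-1$ depends on $\G$ only
through functions in $L^2_0$ which vanish off $A'$. It is independent of $H$, so
it contributes nothing to $\E[H\Psi]$. Hence $\E[H\Psi]\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
(a) By Proposition~\ref{prop:decomp}, it suffices to show $\Var B=o(1/r)$. The
limiting tree is not random. Stop each of its branches at the first node with
\[
r|A|\min_j\ell_j(A)^4\le(\log r)^2,
\]
and let $\mathcal F$ be the resulting partition. For large $r$, every leaf
satisfies this inequality, so the branch stops no later than at a leaf. There
are $O(r)$ nodes above $\mathcal F$. At each, Bernstein's inequality gives
\[
|\hat\Delta_{A,e}-\Delta_{A,e}|\le C\sqrt{\log r/(r|A|)}
=o\bigl(\min_j\ell_j(A)^2\bigr)
\]
with probability $1-O(r^{-10})$. So with probability $1-O(r^{-9})$ the sample
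tree agrees with the limiting tree down to $\mathcal F$, and
$B=\sum_{A\in\mathcal F}B_A$.

Each $B_A$ depends only on the observations in $A$. By \eqref{eq:taylor}, it
lies in a fixed interval of length $C|A|(\diam A)^3$. For $A\in\mathcal F$,
\eqref{eq:shape} gives $|A|(\diam A)^{16/3}\le C(\log r)^2/r$, and also
$\diam A\le r^{-c}$. Therefore, for some $c'>0$ and large $r$,
\[
\sum_{A\in\mathcal F}|A|^2(\diam A)^6
\le\frac{C(\log r)^2}r\max_{A\in\mathcal F}(\diam A)^{2/3}\le r^{-1-c'} .
\]
If the sample size is Poisson with mean $r$, the $B_A$ are independent. By
Hoeffding's inequality, their sum is then within $r^{-(1+c')/2}\log r$ of a
constant, except with probability $2e^{-c(\log r)^2}$. Conditioning on the
sample size being $r$ multiplies this probability by at most $C\sqrt r$. Since
$B$ is bounded, $\Var B=o(1/r)$.

(b) We have $\sqrt n\,a_n=\sqrt r\,v^\theta\to\infty$, because $\theta<1/2$. By
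Proposition~\ref{prop:decomp} and \eqref{eq:jack}, we may replace $\RF(\mu)$ by
$v^\theta U[F]$ in both $D_n$ and $\hat V$. By \eqref{eq:hoeff} and
\eqref{eq:jack}, the components of $U[F]$ of order at least two have total
variance and expected jackknife $O((r/n)^2)$. The first component satisfies
$\sqrt{n/r}\,U_1=n^{-1/2}\sum_i\sqrt rF_1(Z_i)$. Both claims now follow from
$\sqrt rF_1\to\kappa_1$.

(c) Put $\beta_0=\max\{1/(1+\eta),\,1/(2-2\theta)\}<1$. For $\beta>\beta_0$ we
have $\sqrt n\,a_n\to\infty$, so we may again work with $U[F]$. By
Proposition~\ref{prop:proj}, its first component has variance and expected
jackknife $O((r/n)r^{-\eta})=o((r/n)^2)$. For the components of order at least
three, the bound is $O((r/n)^3)$. What remains is
\[
\frac nr\,U_2=\Bigl(1-\frac1r\Bigr)\frac n2\,U[rF_2].
\]
For a symmetric $\kappa\in L^2_0\otimes L^2_0$, the variance and expected
jackknife of $\frac n2U[\kappa]$ are at most $C\|\kappa\|^2$. Since
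$rF_2\to\kappa_2$, it suffices to treat a finite section
$\kappa=\sum_l\lambda_l\phi_l\otimes\phi_l$ of the spectral expansion of
$\kappa_2$. With $G_{l,n}=\G_n\phi_l$, the law of large numbers gives
\[
\frac n2U[\kappa]=\frac12\sum_l\lambda_l(G_{l,n}^2-1)+o_{\P}(1).
\]
Deleting $Z_i$ changes this statistic by
\[
-\frac n{n-2}\Bigl(\frac{\sqrt n}{n-1}\sum_l\lambda_lG_{l,n}\phi_l(Z_i)
-\frac{\kappa(Z_i,Z_i)}{n-1}-U[\kappa]\Bigr).
\]
We have $nU[\kappa]^2\Pto0$. We also have $n^{-2}\sum_i\kappa(Z_i,Z_i)^2\Pto0$,
because $\kappa(Z,Z)$ is integrable. By orthonormality of the $\phi_l$, the
jackknife is $\sum_l\lambda_l^2G_{l,n}^2+o_{\P}(1)$. The central limit theorem
for $(G_{l,n})_l$ finishes the proof of (c).

(d) Since $\sqrt n\,v^\theta\to\infty$, it suffices to treat $U[F]$. Both $U$
and conditional expectation are contractions in $L^2$. By \eqref{eq:approx} and
\eqref{eq:approx2}, we may thus replace $F$ by $\Phi(\G_rf)$ and $\Psi$ by
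$\Phi(\G f)$, for fixed $d$ and $\tau$. Put
$\Phi^\rho(y)=\E\Phi(\rho y+\sqrt{1-\rho^2}\,\G'f)$. Let $S$ and $S'$ be the
normalized sums of $f$ over two independent, uniformly chosen subsamples of size
$r$. Their overlap has size $(\rho^2+o_{\P}(1))r$. Hence $(\G_nf,S,S')$
converges in law to
\[
\bigl(\G f,\ \rho\,\G f+\sqrt{1-\rho^2}\,\G'f,\
\rho\,\G f+\sqrt{1-\rho^2}\,\G''f\bigr),
\]
where $\G,\G',\G''$ are independent. It follows that
\[
\E\bigl(U[\Phi(\G_rf)]-\Phi^\rho(\G_nf)\bigr)^2
=\E\bigl[(\Phi(S)-\Phi^\rho(\G_nf))(\Phi(S')-\Phi^\rho(\G_nf))\bigr]\to0 .
\]
Since $\Phi^\rho(\G_nf)\Dto\Phi^\rho(\G f)$, the result follows.
\end{proof}

\singlespacing
\end{document}
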